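# Joint versus Two-Stage Multilevel Wasserstein Means: Sharp Rates for Regular Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

Multilevel Wasserstein means (Ho et al., 2017) summarizes each of $m$ groups by a measure with $k$ atoms in $\mathbb R^d$ and, in the same optimization, clusters these measures around $M$ global means. We determine how much this can gain over performing the two steps in sequence. We consider the large-sample objective, fixed $k\ge2$ and $d$, and $m\ge 2M$ groups from a regular population: the group densities are continuous and bounded below on a convex body, and their K-means solutions are unique, nondegenerate and absolutely continuously distributed. With the original weighting of the two levels, the relative gain vanishes as $m\to\infty$, and both procedures leave a global error of order $M^{-2/(kd+2k-2)}$. With equal weights, the sum of the local excess and the global error falls to order $M^{-2/(kd+k-1)}$, and no method does better. We find the optimal order for every weighting. For infinitely many groups, we prove Zador-type limit theorems at both exponents.

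## 1 Introduction

Grouped data, such as words in documents or regions in images, can be clustered within each group and across the groups. A direct approach has two stages: run K-means in every group, then cluster the resulting discrete measures in the Wasserstein metric. Ho et al. (2017) replaced these stages by a single problem, multilevel Wasserstein means (MWM), so that each level can inform the other. They gave a descent algorithm and proved consistency. Huynh et al. (2021) developed the method further, with a tuning weight on the global term. These guarantees do not say what joint optimization gains, or how far reweighting could increase the gain.

We answer both questions through the decay of the error in the number $M$ of global means. This is a quantization problem. In $\mathbb R^N$, the squared error of the best $M$-point quantizer of a compactly supported density is asymptotic to a constant times $M^{-2/N}$ (Zador, 1982; Bucklew & Wise, 1982; Graf & Luschgy, 2000). There are versions for locally quadratic losses (Li et al., 1999; Boutoille & Pagès, 2026) and for Carnot groups (Di Marco & Iacobelli, 2026). Chou et al. (1996) quantized families of codebooks in their work on universal coding. For measures of measures, Berger & Bochi (2021) studied quantization on a doubly logarithmic scale, and covering bounds for discrete measures are standard (Nguyen, 2013).

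Two features place MWM outside these results. A global mean may be any probability measure, so it need not lie in the finite-dimensional family being quantized. Also, the local measures are free to move. We show that the first feature changes the limiting constant and the second can change the exponent. Put
$$N=kd+k-1,\qquad D=kd+2(k-1).$$
For regular populations, defined in Section 3, our contributions are:

(i) matching upper and lower bounds on the optimal excess objective for every weighting and every $M\le m/2$;

(ii) a proof that the original weighting is asymptotically equivalent to the two-stage procedure, with rate $M^{-2/D}$, whereas equal weights give the best possible rate $M^{-2/N}$;

(iii) limit theorems at both exponents when $m=\infty$;

(iv) a proof that, when $m=\infty$, every fixed cap on the atoms of the global means loses a constant factor in the two-stage problem, while $k$ atoms suffice asymptotically in the joint problem with a fixed weight.

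Section 2 fixes notation. Section 3 states the rates, Section 4 the limit theorems, and Section 5 their limitations. The appendices contain the proofs.

## 2 Background

Let $\Theta\subset\mathbb R^d$ be compact and convex with nonempty interior, and let $k\ge2$. Write $\mathcal P_2(\Theta)$ for the probability measures on $\Theta$, $\mathcal O_k(\Theta)$ for those with at most $k$ atoms, and $W$ for the second-order Wasserstein distance. Positive constants $c,C$ may change from line to line.

**Discrete measures.** For $z=(\theta,p)\in\Theta^k\times\Delta_k$, where $\Delta_k$ is the probability simplex, let $G_z=\sum_ip_i\delta_{\theta_i}$. Dropping $p_k$, we regard $z$ as a point of $\mathbb R^N$. Increments of $z$ are written $(u,v)$, with $\sum_iv_i=0$. Let $\mathcal Z$ be the open set on which all $p_i>0$ and the $\theta_i$ are interior points with strictly increasing first coordinates. The map $z\mapsto G_z$ is injective on $\mathcal Z$.

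Matching as much mass as possible between atoms with the same label gives
$$W^2(G_z,G_{z'})\le C\big(|\theta-\theta'|^2+|p-p'|\big).\tag{1}$$
On each compact subset of $\mathcal Z$, the reverse inequality holds with another constant. Indeed, for nearby $z,z'$, all mass at $\theta_i$ travels at least $|\theta_i-\theta_i'|$, and mass at least $|p-p'|_1/2$ changes label. Compactness handles the remaining pairs.

**Local clustering.** The *local excess* of $G$ for a group with distribution $P$ is
$$\mathcal E_P(G)=W^2(G,P)-\min_{G'\in\mathcal O_k(\Theta)}W^2(G',P).$$
A minimizer $G_P$ is a K-means solution for $P$. We write $G_P=G_Z$ with $Z=Z(P)$, ordering the atoms by their first coordinates.

**Multilevel Wasserstein means.** For groups $P^1,\dots,P^m$ and a weight $\lambda>0$, consider
$$\frac1m\sum_{j=1}^m\mathcal E_{P^j}(G_j)+\lambda\cdot\frac1m\sum_{j=1}^m\min_{a\le M}W^2(G_j,H_a),\tag{2}$$
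where $G_j\in\mathcal O_k(\Theta)$ and $H_a\in\mathcal P_2(\Theta)$. We call the second average the *global error*.

The objective of Ho et al. (2017) is the case $\lambda=1/m$, up to a factor $m$ and an additive constant (their Proposition B.4). Using the group distributions in place of empirical measures gives the large-sample limit in their Theorem 4.1. We may allow the $H_a$ to live on $\mathbb R^d$, since projecting them onto $\Theta$ does not increase (2).

For a law $\Pi$ of a random group $P$, define
$$\rho_\lambda(P,H)=\min_{G\in\mathcal O_k(\Theta)}\{\mathcal E_P(G)+\lambda W^2(G,H)\},$$
$$J(M,\lambda;\Pi)=\inf_{H_1,\dots,H_M}\mathbb E\min_a\rho_\lambda(P,H_a),\qquad T(M;\Pi)=\inf_{H_1,\dots,H_M}\mathbb E\min_aW^2(G_P,H_a).$$
When $\Pi$ is uniform on $P^1,\dots,P^m$, the quantity $J$ is the optimal value of (2), and $T$ is the global error of the exact two-stage procedure. (This procedure differs from the three-stage baseline in their experiments.) Always $J\le\lambda T$.

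Let $\Pi_m$ be the empirical law of $m$ independent groups from $\Pi$, and let $\Pi_\infty=\Pi$. We abbreviate $J_m=\mathbb E\,J(M,\lambda;\Pi_m)$ and $T_m=\mathbb E\,T(M;\Pi_m)$.

## 3 Rates for joint and two-stage clustering

### 3.1 Regular populations

We call $\Pi$ *regular* if the following conditions hold.

- **(A1)** For some constant $f_0>0$, almost every $P$ has a density $f\ge f_0$ on $\Theta$.
- **(A2)** Almost surely, $f$ is continuous, and the K-means criterion $\theta\mapsto\int\min_i|x-\theta_i|^2dP$ has a unique minimizer up to relabeling, with positive definite Hessian.
- **(A3)** $Z$ has a Lebesgue density $\varphi$ on $\mathcal Z$.

Condition (A2) is the usual one in the central limit theorem for K-means (Pollard, 1982). It need not hold uniformly in $P$.

**Example 1.** Every compactly supported density on $\mathcal Z$ arises from a regular population, whose groups consist of $k$ narrow bumps on a faint uniform background. Appendix A gives the construction.

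**Example 2.** Suppose instead that each group has $k$ atoms, so that (A1) fails. The triangle inequality gives $\rho_\lambda(P,H)\ge\frac{\lambda}{1+\lambda}W^2(P,H)$, and hence $J\ge\frac\lambda{1+\lambda}T$. For such groups, joint optimization cannot change the exponent.

### 3.2 Optimal rates

**High level idea.** A discrepancy $v$ between the weights of a local measure and those of its global mean costs about $\lambda|v|$, because mass must travel between distinct atoms. Alternatively, the group can adopt the weights of the global mean by shifting the boundaries of its local clusters. This costs only about $|v|^2$, because points near a boundary are almost indifferent between two centers. The second option is cheaper when $|v|$ is below $\lambda$, and only joint optimization can use it.

With $\ell=\min(\lambda,1)$, put
$$\Psi(M,\lambda)=\min\big\{\ell\,M^{-2/D},\ \ell^{\,kd/N}M^{-2/N}\big\}.$$

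**Theorem 3.1.** *Let $M\ge1$ and $\lambda>0$.*

*(a) For every $\Pi$ satisfying (A1), including finitely supported ones,*
$$J(M,\lambda;\Pi)\le C\,\Psi(M,\lambda),\qquad T(M;\Pi)\le CM^{-2/D},$$
*where $C$ depends only on $\Theta,k,f_0$. The bound on $T$ does not need (A1).*

*(b) If $\Pi$ is regular and $2M\le m\le\infty$, then*
$$J_m\ge c\,\Psi(M,\lambda),\qquad T_m\ge cM^{-2/D},$$
*where $c>0$ does not depend on $M,m,\lambda$.*

The case $\lambda=1$ limits every multilevel method with $k$ local and $M$ global clusters. Its mean local excess and global error sum, in expectation, to at least $cM^{-2/N}$. MWM with equal weights attains this order.

The next result identifies the weights for which joint optimization helps.

**Theorem 3.2.** *Let $\Pi$ be regular, and consider any sequence of triples $(M,m,\lambda)$ with $2M\le m\le\infty$.*

*(a) If $\lambda M^{2/D}\to0$, then $J_m/(\lambda T_m)\to1$. Moreover, any solution whose objective is at most that of the two-stage procedure has expected global error $(1-o(1))T_m$.*

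*(b) If $\lambda M^{2/D}\to\infty$, then $J_m/(\lambda T_m)\to0$.*

Since $D\ge4$, the original weight $\lambda=1/m$ satisfies $\lambda M^{2/D}\le m^{-1/2}$. As $m\to\infty$, it therefore falls under (a), uniformly over $M\le m/2$. Even an exact solver removes only a vanishing fraction of the two-stage global error.

**Remark:** (i) Replacing each group by an empirical measure of $n$ observations changes $J_m$ by at most $Cn^{-1/2}$. Indeed, by (4) below, the change in $W^2(G,P)$ is bounded, uniformly in $G$, by the supremum of an empirical process over a bounded, finite-dimensional Lipschitz family. Thus $J_m\asymp\Psi$ also holds for the sample objective once $n\ge C\Psi^{-2}$.

(ii) Suppose that all groups share the same centers and that, in place of (A3), only $p$ has a density. Omitting the $\theta$-coordinates from the nets and the volume bound in Appendix B gives Theorem 3.1 with $kd$ replaced by $0$. Then $D=2N$, so the two-stage procedure needs order $M^2$ global means to match what equal weights achieve with $M$.

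## 4 Limit theorems

In this section $m=\infty$, and $\|g\|_\beta=(\int g^\beta)^{1/\beta}$.

A global mean at distance $r$ from $G_z$ can place mass of order $r^2$ between the atoms of $G_z$. This mass survives in the limiting problem, where we record it as follows. A *mark* $\eta=(\eta_1,\dots,\eta_k)$ is a tuple of finite measures on $\mathbb R^d\setminus\{0\}$, with $\eta_i$ describing displacements from atom $i$. A *routing* for $(v,\eta)$ is a family of finite measures $\gamma_{ij}$ on $\mathbb R^d$ such that
$$\sum_j\gamma_{ij}=\eta_i\ \text{ on }\mathbb R^d\setminus\{0\},\qquad \sum_i\big(|\gamma_{ij}|-|\gamma_{ji}|\big)=v_j,$$
where $|\gamma|$ denotes total mass. For $z=(\theta,p)$, put $\kappa_{ij}(w)=\max\{|w|,|\theta_i+w-\theta_j|\}^2$ and
$$c_z\big((u,v),\eta\big)=\sum_ip_i|u_i|^2+\inf_{\gamma}\sum_{i,j}\int\kappa_{ij}\,d\gamma_{ij},\tag{3}$$
$$q(z)=\inf_{n\ge1}\ n^{2/D}\inf_{(y_a,\eta^a)_{a\le n}}\int_{[0,1]^N}\min_ac_z(y-y_a,\eta^a)\,dy .$$

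**Theorem 4.1.** *Under (A3) alone,*
$$\lim_{M\to\infty}M^{2/D}\,T(M;\Pi)=\|\varphi q\|_{D/(D+2)}\in(0,\infty).$$

This is a Zador theorem for random $k$-atom measures in Wasserstein space. It covers, for example, independent atoms with a density on $\Theta$ and independent Dirichlet weights.

For the joint problem, Lemma A.2 provides a positive definite quadratic form $A_P$ giving the second-order expansion of $\mathcal E_P(G_z)$ at $Z=(\theta,p)$. Define
$$A_{P,\lambda}(u,v)=\min_{w\in\mathbb R^{kd}}\Big\{A_P(w,v)+\lambda\sum_ip_i|w_i-u_i|^2\Big\},$$
$$q_\lambda(z)=\inf_{n\ge1}\ n^{2/N}\inf_{y_1,\dots,y_n}\int_{[0,1]^N}\mathbb E\Big[\min_aA_{P,\lambda}(y-y_a)\,\Big|\,Z=z\Big]dy.$$

**Theorem 4.2.** *If $\Pi$ is regular and $\lambda>0$ is fixed, then*
$$\lim_{M\to\infty}M^{2/N}J(M,\lambda;\Pi)=\|\varphi q_\lambda\|_{N/(N+2)}\in(0,\infty).$$

When $Z$ determines $P$, as in Example 1, a linear change of variables in Zador's theorem gives $q_\lambda=\zeta_N(\det A_{P,\lambda})^{1/N}$. Here $\zeta_N$ is the Euclidean quantization coefficient.

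Ho et al. (2017) speed up their algorithm by limiting each global mean to $L$ atoms. Let $T^{(L)}$ and $J^{(L)}$ be the optimal values under this restriction.

**Theorem 4.3.** *(a) Under (A3), $\liminf_{M\to\infty}T^{(L)}/T>1$ for every fixed $L\ge k$.*

*(b) If $\Pi$ is regular and $\lambda>0$ is fixed, then $J^{(k)}/J\to1$ as $M\to\infty$.*

## 5 Discussion

For regular populations, joint optimization helps once the weight exceeds order $M^{-2/D}$, and it can lower the effective dimension from $D$ to $N$ but no further. Several questions remain. First, our constants depend on $k$ and $d$, and we do not treat growing $k$. Second, the results concern optimal values, so they do not show that alternating minimization reaches the faster rate. Third, in small groups the K-means weights lie on a coarse lattice, which should produce another regime. Finally, densities that vanish on cluster boundaries may give effective dimensions between $N$ and $D$.

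## Appendix A

This appendix studies the local excess. The use of a Poincaré inequality follows Kitagawa et al. (2019). The second-order calculation is of the kind made by Pollard (1982) and de Gournay et al. (2019).

Kantorovich duality states that, for $z=(\theta,p)$,
$$W^2(G_z,P)=\max_{\psi\in\mathbb R^k}\Big\{\langle\psi,p\rangle+\int\min_i\big(|x-\theta_i|^2-\psi_i\big)dP\Big\}.\tag{4}$$
A maximizer can be chosen with $\psi_k=0$ and $\operatorname{osc}\psi:=\max_i\psi_i-\min_i\psi_i\le(\operatorname{diam}\Theta)^2$.

Assume (A1), write $Z=(\theta,p)$, and let $V_i\subset\Theta$ be the Voronoi cells of $\theta$. Then $p_i=P(V_i)$, and $\theta_i$ is the mean of $P$ on $V_i$. Hence (4) gives
$$\mathcal E_P(G_{Z+(u,v)})=\sum_ip_i|u_i|^2+\max_\psi\{\langle\psi,v\rangle-B(u,\psi)\},\tag{5}$$
where
$$B(u,\psi)=\sum_i\int_{V_i}\max_j\big\{\psi_j-\psi_i+|x-\theta_i-u_i|^2-|x-\theta_j-u_j|^2\big\}\,dP .$$
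The integrand is nonnegative. In the same way, the K-means criterion increases from $\theta$ to $\theta+u$ by
$$\sum_ip_i|u_i|^2-B(u,0).\tag{6}$$
Formula (6) uses only that each $\theta_i$ is the mean of its cell.

**Lemma A.1.** *Under (A1), $\mathcal E_P(G_z)\le C|z-Z|^2$ for all $z\in\Theta^k\times\Delta_k$, where $C$ depends only on $\Theta,k,f_0$.*

*Proof.* Given any $k-1$ centers, some point of $\Theta$ is at distance at least $c$ from all of them. By (A1), adding it lowers the K-means criterion by at least a constant. On the other hand, reassigning $V_i$ to $\theta_j$ removes a center at cost $p_i|\theta_i-\theta_j|^2$. So all $p_i$, and all $|\theta_i-\theta_j|$ with $i\neq j$, are at least $c$.

For a nonempty proper subset $I$ of the labels, let
$$g(x)=\min_{j\notin I}|x-\theta_j|^2-\min_{i\in I}|x-\theta_i|^2 .$$
This function is $C$-Lipschitz on $\Theta$. For small $t>0$, the function $\min(g_+,t)$ equals $t$ on a set of volume at least $c$ and vanishes on another such set. Its gradient vanishes almost everywhere outside $\{0<g<t\}$. The $L^1$ Poincaré inequality on $\Theta$ and (A1) give $P(0<g<t)\ge ct$. After decreasing $c$, this holds for all $t\le(\operatorname{diam}\Theta)^2$.

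Given a nonconstant $\psi$, choose $I$ so that $\psi_j-\psi_i\ge(\operatorname{osc}\psi)/k$ whenever $i\in I$ and $j\notin I$. Where $g>0$, the integrand of $B$ is at least $(\operatorname{osc}\psi)/k-C|u|-g$. Taking $2t=(\operatorname{osc}\psi)/k-C|u|$ when this is positive yields
$$B(u,\psi)\ge c\,(\operatorname{osc}\psi-C|u|)_+^2\qquad\text{if }\operatorname{osc}\psi\le(\operatorname{diam}\Theta)^2.\tag{7}$$
Since $\langle\psi,v\rangle\le|v|_1\operatorname{osc}\psi$, the maximum in (5) is at most $C(|u||v|+|v|^2)$. ∎

**Lemma A.2.** *If $P$ satisfies (A1) and (A2), there is a positive definite quadratic form $A_P$ such that*
$$\mathcal E_P(G_z)=A_P(z-Z)+o(|z-Z|^2).\tag{8}$$
*Moreover, there is $c_P>0$ such that every $G\in\mathcal O_k(\Theta)$ can be written as $G_z$ with*
$$\mathcal E_P(G)\ge c_P|z-Z|^2.\tag{9}$$

*Proof.* Let $t=|u|+|\psi|\to0$, and put
$$\ell_{ij}(x)=\psi_j-\psi_i+2\langle x-\theta_j,u_j\rangle-2\langle x-\theta_i,u_i\rangle.$$
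On $V_i$, the term with index $j\ne i$ in the integrand of $B$ equals $\ell_{ij}(x)-2|\theta_i-\theta_j|s+O(t^2)$, where $s$ is the distance to the bisector of $\theta_i$ and $\theta_j$. It is positive only in a slab of width $O(t)$.

Two such slabs meet in volume $O(t^2)$. So replacing the maximum by the sum of positive parts changes $B$ by $O(t^3)$. Each bisector meets the interior of $\Theta$, and hence meets $\partial\Theta$ in a set of surface measure zero. We rescale $s$ by $t$ and apply dominated convergence along sequences on which $(u,\psi)/t$ converges. This gives $B=B_0+o(t^2)$, where
$$B_0(u,\psi)=\sum_{i<j}\frac1{4|\theta_i-\theta_j|}\int_{V_i\cap V_j}\ell_{ij}^2\,f\,dS .$$
Here the cells are closed, and $dS$ is counting measure if $d=1$.

By scaling, $B_0$ satisfies (7) for all $\psi$. Inequality (7) and $\mathcal E_P\ge0$ show that the maximizer in (5) is $O(|u|+|v|)$. The same bound holds when $B$ is replaced by $B_0$. This proves (8), with the quadratic form
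$$A_P(u,v)=\sum_ip_i|u_i|^2+\max_\psi\{\langle\psi,v\rangle-B_0(u,\psi)\}.$$
Taking $\psi=0$ and using (6) and (A2) shows that $A_P(u,v)>0$ if $u\ne0$. Taking $\psi$ to be a small multiple of $v$ shows that $A_P(0,v)>0$ if $v\neq0$.

Finally, $z\mapsto\mathcal E_P(G_z)$ is continuous on the compact set $\Theta^k\times\Delta_k$ and vanishes only at relabelings of $Z$. Together with (8), this gives (9). ∎

**Good events.** Call an event *good* if, on it, $Z$ lies in a compact subset of $\mathcal Z$, $\varphi(Z)$ is bounded, $c_P$ is bounded below, and (8) holds uniformly. For regular $\Pi$, Egorov's theorem gives good events of probability arbitrarily close to one. When only (A3) is assumed, we impose only the first two requirements.

**Construction for Example 1.** Let $U$ be the uniform law on $\Theta$. Let $\chi$ be a continuous probability density with mean zero, supported in the ball of radius $h$. For $z=(\theta,p)$ in a compact subset of $\mathcal Z$, with Voronoi cells $V_i$, set
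$$P_z=\epsilon U+\sum_ia_i\,\chi(x-b_i)\,dx,\qquad a_i=p_i-\epsilon U(V_i),\qquad a_ib_i=p_i\theta_i-\epsilon\int_{V_i}x\,dU.$$
For small $\epsilon$ and $h$, the cell $V_i$ has mass $p_i$ and mean $\theta_i$. Also, $P_z$ is uniformly close to $G_z$, so any optimal centers have the form $\theta+u$ with $u$ small. For such $u$, the bumps contribute nothing to $B(u,0)$, and the background contributes at most $C\epsilon|u|^2$. Thus (6) is at least $(\min_ip_i-C\epsilon)|u|^2$. This proves (A2) and $Z(P_z)=z$. Drawing $z$ from the prescribed density gives a regular population.

## Appendix B

**PROOF OF THEOREM 3.1.** (a) For $r,\sigma\le1$, take the product of an $r$-net of $\Theta^k$ and a $\sigma$-net of $\Delta_k$. It has at most $Cr^{-kd}\sigma^{-(k-1)}$ points, and we use the corresponding measures as global means. Let $(\theta',p')$ be a net point approximating $Z=(\theta,p)$.

- Take $\sigma=r^2$ and $r=CM^{-1/D}$. Then (1) bounds the two-stage cost by $Cr^2$. This bounds $T$, and also $J\le\lambda T$.
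- If $\lambda\le1$, take $\sigma=\sqrt\lambda\,r$ and $r=C(\lambda^{(k-1)/2}M)^{-1/N}$. Use the local measure $G_{(\theta,p')}$. By Lemma A.1, the cost is at most $C\sigma^2+\lambda r^2\le C\lambda^{kd/N}M^{-2/N}$.
- If $\lambda\ge1$, take $\sigma=r=CM^{-1/N}$ and use the local measure $G_{(\theta',p')}$. By Lemma A.1, the cost is at most $Cr^2$.

If the chosen $r$ exceeds $1$, a single global mean gives the same bound. Note that all three bounds hold for every group and use only $k$-atom global means.

(b) Since $J$ is nondecreasing in $\lambda$, assume $\lambda\le1$. Since $J_\infty\ge J_m$, assume that $m$ is finite. Fix a good event $E$ with $\Pi(E)\ge0.9$, and let $r$ be small.

Suppose that $P,P'\in E$ both have $\rho_\lambda(\cdot,H)\le\lambda r^2$ for the same $H$. By (9), the minimizing local measures $G_z,G_{z'}$ satisfy $|z-Z|,|z'-Z'|\le C\sqrt\lambda\,r$. Also $W(G_z,G_{z'})\le2r$. The reverse of (1) shows that $Z=(\theta,p)$ and $Z'=(\theta',p')$ satisfy
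$$|\theta-\theta'|\le Cr,\qquad|p-p'|\le C(r^2+\sqrt\lambda\,r).\tag{10}$$
Since $\varphi$ is bounded on $E$, two independent groups lie in $E$ and satisfy (10) with probability at most
$$\pi(r)=Cr^{kd}(r^2+\sqrt\lambda\,r)^{k-1}.$$

Let $X$ count such unordered pairs among the $m$ groups. Suppose that some $M$ global means serve $n$ of the groups in $E$ at cost at most $\lambda r^2$. Counting pairs served by the same mean gives $X\ge n(n/M-1)/2$, so $n\le M+\sqrt{2MX}$. This bound does not depend on the means, and its expectation is at most $m/2+m\sqrt{M\pi(r)}$.

Choose $r=c\min\{M^{-1/D},(\lambda^{(k-1)/2}M)^{-1/N}\}$, with $c$ so small that $M\pi(r)\le0.01$. In expectation, at least $0.9m-0.6m$ groups then have cost above $\lambda r^2$. Thus $J_m\ge0.3\lambda r^2\ge c\Psi$. The bound on $T_m$ follows from $T_m\ge J_m/\lambda$ at $\lambda=M^{-2/D}$. ∎

**Lemma B.1.** *For every $\Pi$ and $n\ge2$, we have $T(n-1;\Pi)-T(n;\Pi)\le Cn^{-1-2/D}$.*

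*Proof.* We may assume that $n$ is large. Take $n$ means that are arbitrarily close to optimal, and assign each group to a nearest one. If some cluster has probability zero, delete its mean. Otherwise, by Theorem 3.1(a) and Markov's inequality, at least $n/2$ clusters have probability at most $4/n$ and contribute at most $Cn^{-1-2/D}$ to the cost.

In each of these clusters, choose a member whose squared distance to the mean is at most the cluster average. By the first net above, two chosen members $G,G'$ satisfy $W(G,G')\le Cn^{-1/D}$. Replace their two means by $G$. By the triangle inequality, the two clusters still contribute at most $Cn^{-1-2/D}$. ∎

**PROOF OF THEOREM 3.2.** Theorem 3.1 gives $J_m/(\lambda T_m)\le C(\lambda M^{2/D})^{-(k-1)/N}$, which proves (b).

For (a), put $r=M^{-1/D}$, so that $\lambda=o(r^2)$, and fix $\epsilon>0$. Consider a solution for $\Pi_m$ with objective at most $\lambda T(M;\Pi_m)$. Its global error $S$ is at most $T(M;\Pi_m)$, and its mean local excess is at most $C\lambda r^2$.

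Add $\lfloor\epsilon M\rfloor$ net points to its global means. Every measure in $\mathcal O_k(\Theta)$ is then within squared distance $Kr^2$ of some mean, where $K=K(\epsilon)$. If $\epsilon M<1$, this holds because $\Theta$ is bounded.

Choose a good event $E$ with $\Pi(E^c)\le\epsilon/K$. All but a fraction $\epsilon/K$ of the groups have local excess at most $CK\lambda r^2/\epsilon$. For those in $E$, (9) gives $|z-Z|=O(\sqrt\lambda\,r)=o(r^2)$, and then (1) gives $W(G_z,G_P)=o(r)$. Replace every local measure by $G_P$, charging $Kr^2$ to each exceptional group. We obtain
$$T(M+\lfloor\epsilon M\rfloor;\Pi_m)\le S+\big(\epsilon+K\,\Pi_m(E^c)+o(1)\big)r^2,$$
where the $o(1)$ is deterministic. Lemma B.1 now yields $T_m\le\mathbb ES+(C\epsilon+o(1))r^2$.

Since $T_m\ge cr^2$ and $\epsilon$ is arbitrary, $\mathbb ES/T_m\to1$. The objective is at least $\lambda S$, so taking the infimum over solutions also gives $J_m/(\lambda T_m)\to1$. ∎

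## Appendix C

We first extend the classical subdivision proof of Zador's theorem (Graf & Luschgy, 2000). The extension allows marks, unequal scalings, and a loss that depends on side information, in the sense of Martinian et al. (2008).

Fix exponents $e_1,\dots,e_N\in\{1,2\}$ with sum $s$. Put $t\circ y=(t^{e_l}y_l)_l$ and $\|y\|_*=\max_l|y_l|^{1/e_l}$, which defines a metric. A *box* is a translate of $t\circ[0,1]^N$. Suppose that the dilations also act on a set of marks containing a mark $0$. Let $c_\omega(y,\eta)$ be costs, indexed by a compact metric space $\Omega$, such that:

1. $c_\omega(t\circ y,t\circ\eta)=t^2c_\omega(y,\eta)$.
2. $c_\omega(y,\eta)\ge c\|y\|_*^2$ and $c_\omega(y,0)\le C\|y\|_*^2$.
3. For each $\epsilon>0$, we have $c_{\omega'}\le(1+\epsilon)c_\omega$ whenever $\omega,\omega'$ are close enough.

For finite measures $\nu$ on $\mathbb R^N\times\Omega$ and $\mu$ on $\Omega$, define
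$$V_n(\nu)=\inf_{(y_a,\eta^a)_{a\le n}}\int\min_ac_\omega(y-y_a,\eta^a)\,d\nu,\qquad q[\mu]=\inf_nn^{2/s}V_n\big(\mathrm{Leb}_{[0,1]^N}\otimes\mu\big).$$

**Lemma C.1.** *If $\nu=dy\,\mu_y(d\omega)$ has bounded support, then $n^{2/s}V_n(\nu)\to\|y\mapsto q[\mu_y]\|_\beta$, where $\beta=s/(s+2)$. Also $q[\mu]>0$ for $\mu\ne0$.*

*Proof.* Positivity follows from property 2, because a $\|\cdot\|_*$-ball of radius $r$ has volume $2^Nr^s$.

*One box.* The unit cube is tiled by $j^s$ boxes of scale $1/j$. For $\mathrm{Leb}_{[0,1]^N}\otimes\mu$, this gives $V_{j^sn}\le j^{-2}V_n$. Since $V_n$ is nonincreasing, $n^{2/s}V_n$ converges to its infimum $q[\mu]$. For a general box $Q$, the infimum and the limit are both $|Q|^{1/\beta}q[\mu]$.

*Several boxes.* Let $\nu=\sum_l\mathrm{Leb}_{Q_l}\otimes\mu_l$, with finitely many disjoint closed boxes and nonzero $\mu_l$. Put $b_l=|Q_l|^{1/\beta}q[\mu_l]$. Allocating centers in proportion to $b_l^\beta$ gives
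$$\limsup_n n^{2/s}V_n(\nu)\le\Big(\sum_lb_l^\beta\Big)^{1/\beta}.$$
Conversely, add a fixed fine grid with mark $0$ to any list of $n$ centers. By property 2, each center then serves at most one box. The cost is therefore at least $\sum_lb_ln_l^{-2/s}$, with $\sum_ln_l\le n+O(1)$. Hölder's inequality gives the matching lower bound.

*Approximation.* A grid of $\lceil\epsilon n\rceil$ extra centers bounds the cost by $C(\epsilon n)^{-2/s}$ on a fixed bounded set. Hence, for measures supported there,
$$V_{n+\lceil\epsilon n\rceil}(\nu')\le V_n(\nu)+C(\epsilon n)^{-2/s}\|\nu-\nu'\|_{TV}.\tag{11}$$
In particular,
$$q[\mu']\le(1+\epsilon)^{2/s}\big(q[\mu]+C\epsilon^{-2/s}\|\mu-\mu'\|_{TV}\big).\tag{12}$$
So the lower limit, the upper limit and the claimed value are all continuous in total variation. By property 3, rounding $\omega$ to a fine finite net changes all three by factors close to one. For finite $\Omega$, the measures of the previous step approximate $\nu$ in total variation. This proves the lemma. ∎

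The costs (3), with $\omega=z$ in a compact set $\mathcal Z_0\subset\mathcal Z$, satisfy properties 1–3. The dilations are $t\circ(u,v)=(tu,t^2v)$ and $t\circ\eta=t^2\eta$, so $s=D$. For property 2, note that $\kappa_{ij}\ge|\theta_i-\theta_j|^2/4$ and $|v|_1\le2\sum_{i\ne j}|\gamma_{ij}|$. For property 3, note that $\kappa_{ii}$ does not depend on $z$, while for $i\ne j$ the function $\sqrt{\kappa_{ij}}$ is bounded below and Lipschitz in $\theta$.

The next lemma compares these costs with Wasserstein distances to arbitrary measures.

**Lemma C.2.** *Given a compact $\mathcal Z_0\subset\mathcal Z$ and $\epsilon>0$, there is $t>0$ with the following properties.*

*(a) For every $H$ there is $(y,\eta)$ such that $c_z(z-y,\eta)\le(1+\epsilon)W^2(G_z,H)$ for all $z\in\mathcal Z_0$ with $W(G_z,H)\le t$.*

*(b) For every $(y,\eta)$ there is $H$ such that $W^2(G_z,H)\le(1+\epsilon)c_z(z-y,\eta)$ for all $z\in\mathcal Z_0$ with $c_z(z-y,\eta)\le t^2$.*

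*Proof.* In each part, we may assume that some $z$ qualifies. Fix $h>0$, small compared with the separation of the atoms on $\mathcal Z_0$. All $o(1)$ terms are uniform as $t\to0$ with $h$ fixed.

(a) Choose one qualifying $z^0=(\theta^0,p^0)$. By the reverse of (1), every qualifying $z=(\theta,p)$ satisfies $z-z^0=o(1)$. Let $(V_i)$ be a Voronoi partition for $\theta^0$, and let $S_i$ be the ball of radius $h$ about $\theta_i^0$. Set $p_i'=H(V_i)$, let $\theta_i'$ be the mean of $H$ on $S_i$, and put $y=(\theta',p')$. Let $\eta_i$ be the restriction of $H$ to $V_i\setminus S_i$, translated by $-\theta_i^0$.

In an optimal plan from $H$ to $G_z$, let $H_{ij}$ be the part of $H|_{V_i}$ sent to $\theta_j$. Move its mass in $S_i$ to $\theta^0_i$, and translate by $-\theta_i^0$. The resulting measures form a routing for $(p-p',\eta)$. We compare costs in three cases.

- For $x\in V_i\setminus S_i$, we have $h\le|x-\theta_i^0|\le|x-\theta_j^0|$. Hence $\kappa_{ij}(x-\theta_i^0)\le(1+o(1))|x-\theta_j|^2$.
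- For $x\in S_i$ and $j\ne i$, we have $\kappa_{ij}(0)\le(1+Ch)|x-\theta_j|^2$.
- For $x\in S_i$ and $j=i$, the routing pays nothing.

The mass sent from $S_i$ to other labels is at most $CW^2(G_z,H)$. So the transport cost in the third case is at least
$$\sum_i\int_{S_i}|x-\theta_i|^2dH-Ch^2W^2(G_z,H)\ \ge\ \sum_iH(S_i)|\theta_i-\theta_i'|^2-Ch^2W^2(G_z,H).$$
Moreover, $H(S_i)\ge p_i^0-t^2/h^2=(1-o(1))p_i$. Adding the three cases gives $c_z(z-y,\eta)\le(1+Ch+o(1))W^2(G_z,H)$.

(b) Write $y=(\theta',p')$, so that $z-y=o(1)$. Let $\eta_i'$ be the restriction of $\eta_i$ to $\{|w|>h\}$. Its mass is at most $t^2/h^2$. Hence
$$H=\sum_i\Big[(p_i'-|\eta_i'|)\,\delta_{\theta_i'}+(\eta_i'\text{ translated by }\theta_i')\Big]$$
is a probability measure.

Take a routing arbitrarily close to optimal, and move its mass in $\{|w|\le h\}$ to the origin. This raises its cost by a factor of at most $1+Ch$. For $w\ne0$ or $j\ne i$, send $\theta_i'+w$ to $\theta_j$ according to $\gamma_{ij}$. These moves have $\kappa_{ij}\ge h^2$. They therefore involve mass $o(1)$ and cost at most $1+o(1)$ times the routing cost.

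Send the rest of the atom at $\theta_i'$ to $\theta_i$. The balance condition ensures that $\theta_i$ receives total mass $p_i$, so this last move costs at most $p_i|\theta_i-\theta_i'|^2$.

In both parts, choosing first $h$ and then $t$ small completes the proof. ∎

**PROOF OF THEOREM 4.1.** Restrict $\Pi$ to a good event $E$, without normalizing. Let $\nu_E$ be the corresponding law of $(Z,\omega)$, where $\omega=Z$. In either the Wasserstein problem or the model problem, $O(1)$ extra centers make all costs at most $t^2$. Lemma C.2 then gives
$$V_{M+O(1)}(\nu_E)\le(1+\epsilon)T(M;\Pi|_E),\qquad T(M+O(1);\Pi|_E)\le(1+\epsilon)V_M(\nu_E).$$
Lemma C.1 thus identifies the limit for $\Pi|_E$. The nets of Theorem 3.1(a) give
$$T(M;\Pi|_E)\le T(M;\Pi),\qquad T(M+\lceil\epsilon M\rceil;\Pi)\le T(M;\Pi|_E)+C(\epsilon M)^{-2/D}\,\Pi(E^c).\tag{13}$$
Let $\Pi(E)\to1$ and then $\epsilon\to0$. Since $q$ is positive and bounded, and $\mathcal Z$ is bounded, the stated limit follows and lies in $(0,\infty)$. ∎

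**PROOF OF THEOREM 4.2.** Fix a good event $E$. On it, the forms $A_P$ and $A_{P,\lambda}$ are uniformly bounded and uniformly positive definite. Lemma C.1 applies with $s=N$, no marks, and cost $\omega=A_{P,\lambda}$. We compare this cost with $\rho_\lambda$.

Let $y=Z+(u,v)$ be close to $Z$, and let $w$ attain the minimum defining $A_{P,\lambda}(u,v)$. The local measure $G_{Z+(w,v)}$ has the same weights as $G_y$. By (8), uniformly on $E$,
$$\rho_\lambda(P,G_y)\le(1+o(1))A_{P,\lambda}(y-Z).\tag{14}$$

Conversely, apply Lemma C.2(a) on a compact neighborhood of the range of $Z$ on $E$. It assigns to each $H$ a point $y$ that does not depend on $P$. Suppose that $\rho_\lambda(P,H)$ is small. By (9), it is attained at $G=G_{Z+(w,v')}$ with $(w,v')$ small. Write $y=Z+(u,v)$. Then
$$(1+\epsilon)W^2(G,H)\ge\sum_i(p_i+v_i')|w_i-u_i|^2+c|v-v'|.$$
In particular, $v$ is also small. Once $\rho_\lambda(P,H)$ is small enough,
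$$A_P(w,v)-A_P(w,v')\le C(|w|+|v|+|v'|)\,|v-v'|\le\lambda c|v-v'|.$$
Combining these two inequalities with (8) gives
$$A_{P,\lambda}(y-Z)\le(1+\epsilon)^2\rho_\lambda(P,H).\tag{15}$$

Now argue as for Theorem 4.1, with (14) and (15) in place of Lemma C.2. Inequality (13) holds for $J$ with exponent $2/N$, by the nets of Theorem 3.1(a). As $\Pi(E)\to1$, the limiting constants converge to $\|\varphi q_\lambda\|_{N/(N+2)}$ by (12). That inequality needs only homogeneity and an upper bound on the costs, and Lemma A.1 bounds $A_{P,\lambda}\le A_P$ uniformly over all groups. ∎

**PROOF OF THEOREM 4.3.** The upper bound in Theorem 4.2 uses only the means $G_y$ and net points. All of these have at most $k$ atoms, which proves (b).

Part (a) quantifies the fact that optimal plans from an exact discrete barycenter do not split its atoms (Anderes et al., 2016). Put $r=M^{-1/D}$. Take any $M$ means $H_a$ with at most $L$ atoms each and with cost at most $Cr^2$. Nearly optimal means for $T^{(L)}$ have this property. Assign each group to a nearest mean.

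With probability at least $1/2$, a group lies in a fixed good event and is within distance $Cr$ of its mean. By the reverse of (1), the parameters of such groups in one cluster lie in a rectangle with sides $Cr$ in $\theta$ and $Cr^2$ in $p$.

Discard the groups for which $p_1$ is within $\xi r^2$ of a subset sum of the weights of their mean. Their total probability is at most $CM2^L\xi r^D=C2^L\xi$. Fix $\xi>0$ so that this is at most $1/4$.

For each remaining group, some atom of its mean sends more than $\xi r^2/L$ to $\theta_1$ and more than $\xi r^2/L$ elsewhere in an optimal plan. Otherwise, $p_1$ would be within $\xi r^2$ of a subset sum. That atom therefore sends at least $\alpha=\xi r^2/(kL)$ to each of $\theta_1$ and some $\theta_j$ with $j\ne1$. In cluster $a$, choose the most probable pair of an atom $x_a$ and a label $j_a$, and let $E_a$ be the corresponding event. Then $\sum_a\Pi(E_a)\ge1/(4kL)$.

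The centers vary by $O(r)$ on $E_a$ and are uniformly separated. So, for large $M$, there are unit vectors $e_a$ with $\langle e_a,\theta_1-\theta_{j_a}\rangle\ge c$ on $E_a$. Whenever $\Pi(E_a)>0$, modify $H_a$ by replacing mass $2\alpha$ at $x_a$ with mass $\alpha$ at each of $x_a\pm te_a$.

For groups in $E_a$, send the two new atoms to $\theta_1$ and $\theta_{j_a}$, respectively. The cost changes by at most $2\alpha(t^2-ct)$. For the other groups in the cluster, distribute both new atoms in the proportions previously used for $x_a$. The cost changes by $2\alpha t^2$. The total change is thus at most
$$2\alpha\Big(t^2-\frac{ct}{4kL}\Big),$$
which equals $-2\alpha t^2$ at $t=c/(8kL)$. Hence $T\le T^{(L)}-c_LM^{-2/D}$ for some $c_L>0$. Since $T\le CM^{-2/D}$, part (a) follows. ∎
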